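# DIMENSION-FREE LIPSCHITZ STABILITY OF MONOTONE VARIATIONAL INEQUALITIES UNDER GAUSSIAN PERTURBATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose the solutions of a monotone variational inequality in $\mathbb R^n$ lie in a compact convex set of Gaussian width $\ell$, and its constant term receives Gaussian noise of covariance $\rho^2I$. We show that, outside an event of probability $\delta$, any solution is unique and is pointwise Lipschitz in the constant term with modulus $c_0\ell/(\rho\delta)$, where $c_0$ is an absolute constant. As $\delta\to0$, linear programming over any polytope attains this order. The estimate extends Mignot's differentiability theorem to separable Banach spaces with a Gaussian measure of full support, with increments and values measured in the Cameron–Martin norm. For Lipschitz monotone operators on compact convex sets, it also gives explicit linear rates for extragradient methods on the perturbed problem, with probability at least $1-\delta$.

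AMS Classification: 47H05, 49J40, 90C31, 90C33, 46G05.

Key Words: monotone operators, variational inequalities, complementarity, stability, error bounds, Gaussian width, Mignot's theorem, smoothed analysis.

## SIGNIFICANCE AND EXPLANATION

A stable problem remains solvable when its data change slightly. Applications also require a bound on how far the solution moves, since this governs both the effect of errors and the speed of iterative methods. For finite-dimensional monotone problems, a classical theorem says that the movement is at most proportional to the change, for almost all data. It does not give the constant of proportionality.

We find the order of that constant for data with a Gaussian error in the constant term. It is controlled by the size of the error and the size of the region containing the solutions. The operator plays no further part, and neither does the number of variables.

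## 1. Introduction.

Let $C$ be a nonempty closed convex subset of $\mathbb R^n$, with normality operator $N_C$. Let $T$ be a monotone operator, possibly multivalued. For a parameter $a$, consider the variational inequality

$$\text{find } z\in C \text{ and } w\in T(z) \text{ with } \langle z'-z,\,w-a\rangle\ge0 \text{ for all } z'\in C. \tag*{$\mathcal V(a)$}$$

Its solution multifunction $\Omega:=(T+N_C)^{-1}$ is monotone.

McLinden [17] calls $\mathcal V(0)$ *stable* if $\Omega(a)\ne\emptyset$ for all $a$ near $0$. Assuming $T+N_C$ maximal monotone, he characterizes stability by feasibility conditions in reflexive Banach spaces, and he bounds the solutions a priori. One reason he gives for studying stability is Mignot's theorem [18]: in finite dimensions, $\Omega$ is differentiable, hence pointwise Lipschitz, at almost every stable parameter [17, Proposition 2(d)]. Two questions remain. How large is the Lipschitz modulus? What survives in the infinite-dimensional spaces for which the rest of the theory was built?

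The first question has computational content. The pointwise Lipschitz property is Rockafellar's hypothesis for linear convergence of the proximal point method [21]. For polyhedral problems, Robinson [20] obtains an upper Lipschitz estimate at every stable parameter, but its constant depends on the matrices involved. For general monotone operators, the bounded variation estimates of Alberti–Ambrosio [2] have constants depending on the dimension.

We answer both questions for Gaussian parameters. Suppose $\Omega$ takes values in a compact convex set $S$. Let $\kappa(a)$ be the least $K\in[0,\infty]$ such that

$$|z'-z|\le K|a'-a|\quad\text{for all } a',\ z\in\Omega(a),\ z'\in\Omega(a').$$

With $g$ a standard Gaussian vector, our main estimate is

$$\mathbb P\{\kappa(\bar a+\rho g)>K\}\le \frac{c_0\,\ell(S)}{\rho K},\qquad \ell(S):=\mathbb E\max_{z\in S}\langle z,g\rangle, \tag{1.1}$$

for every $\bar a$ and all $\rho,K>0$. The constant $c_0$ is absolute. Observe that only $a$ is random. The competing parameter $a'$ is arbitrary, as it must be if the estimate is to serve as an error bound.

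Section 2 collects two known tools. Section 3 proves (1.1), in a form allowing general covariances, and applies it to stable problems on unbounded sets. For strictly feasible complementarity problems, the dimension then enters only through a logarithm. Section 4 shows that the order of (1.1) cannot be improved. Section 5 proves that a monotone operator on a separable Banach space is almost everywhere Fréchet differentiable, in the Cameron–Martin sense, on the interior of its domain. Section 6 treats the extragradient method and matrix games.

We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, $\sigma_S$ for the support function of $S$, and $\mathcal D(\Omega)$ for the effective domain. We say $\Omega$ is *differentiable* at $a$, with derivative $L$, if $\Omega(a)=\{z\}$ and

$$|z'-z-Lh|=o(|h|)\quad\text{uniformly over } z'\in\Omega(a+h).$$

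## 2. The resolvent and a maximal inequality.

**PROPOSITION 1.** *Let $\Omega$ be a monotone multifunction on $\mathbb R^n$ with range in a nonempty compact convex set $S$. Then $\Omega$ has a monotone extension, with range in $S$, for which $I+\Omega$ is onto. For this extension, $J:=(I+\Omega)^{-1}$ and $Y:=I-J$ are singlevalued and monotone, $Y(y)\in\Omega(Jy)\subset S$, and*

$$|Y(y')-Y(y)|^2\le\langle Y(y')-Y(y),\,y'-y\rangle. \tag{2.1}$$

To obtain the extension, take a maximal monotone subset of $\mathbb R^n\times S$ containing the graph, and apply the Debrunner–Flor theorem [10] to the maps $z\mapsto y-z$. The other assertions are those of Minty [19] and follow directly from monotonicity.

Now let $A$ be symmetric positive definite, and let $\mu$ be the centered Gaussian measure with covariance $A^{-1}$. The Ornstein–Uhlenbeck semigroup

$$P_t\phi(y):=\mathbb E\,\phi\big(e^{-tA}y+\Sigma_t^{1/2}g\big),\qquad \Sigma_t:=A^{-1}(I-e^{-2tA}),$$

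is a Markov semigroup leaving $\mu$ invariant. The Hopf–Dunford–Schwartz maximal ergodic theorem [11, §VIII.7] therefore gives the following.

**PROPOSITION 2.** *For $0\le\phi\in L^1(\mu)$, put $\phi^*(y):=\sup_{t>0}t^{-1}\int_0^tP_s\phi(y)\,ds$. Then, for every $\varepsilon>0$,*

$$\mu\{\phi^*>\varepsilon\}\le\frac2\varepsilon\int\phi\,d\mu .$$

## 3. Main results: the finite-dimensional estimate.

**THEOREM 1.** *Put $c_0:=5\cdot10^4$. Let $\Omega$ be a monotone multifunction on $\mathbb R^n$ with range in a nonempty compact convex set $S$. Let the parameter be Gaussian, with arbitrary mean and with covariance $\Sigma\succeq\rho^2I$, where $\rho>0$. Put*

$$\omega:=\mathbb E\,\sigma_S(\Sigma^{-1/2}g).$$

*For each $K>0$ there is a set $E$ of probability at least $1-c_0\omega/K$ such that the following hold at every $a\in E\cap\mathcal D(\Omega)$.*

(a) *$\Omega(a)$ is a single point $z$, and $|z'-z|\le K|a'-a|$ whenever $z'\in\Omega(a')$ and $|a'-a|<\rho/4$.*

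(b) *$\Omega$ is differentiable at $a$, with a derivative $L$ satisfying $\|L\|_{HS}\le K$ and $\operatorname{tr}L\le K$.*

(c) *If $\Sigma=\rho^2I$, then $\omega=\ell(S)/\rho$ and the inequality in* (a) *holds for all $a'$.*

We have not tried to optimize $c_0$. Before the proof we normalize the problem and establish a pointwise lemma.

Let $\bar a$ be the mean and fix $z_0\in S$. Replacing $\Omega$ by

$$x\mapsto\frac{\Omega(\bar a+\rho x)-z_0}{K\rho}$$

replaces $\omega$ by $\omega/K$. So we may assume that $K=\rho=1$, that $0\in S$, and that the parameter has the law $\mu$ of §2, with $A=\Sigma^{-1}\preceq I$. Then $\omega=\int\sigma_S(Ay)\,d\mu$. We may also assume $\omega<1/c_0$, since otherwise $E=\emptyset$ will do.

Extend $\Omega$ by Proposition 1. By (2.1), $Y$ is Lipschitz, and wherever its Jacobian exists,

$$|\nabla Y(y)u|^2\le\langle\nabla Y(y)u,u\rangle\quad\text{for all } u. \tag{3.1}$$

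Put $\tau:=\operatorname{tr}\nabla Y\ge0$, with $\tau:=0$ on the null set where $\nabla Y$ does not exist. Define the seminorm $q$ and the function $\phi$ by

$$q(v):=\sigma_S(v)+\sigma_S(-v),\qquad \phi(y):=2\tau(y)+q(Ay).$$

Gaussian integration by parts gives

$$\int\tau\,d\mu=\int\langle Y(y),Ay\rangle\,d\mu\le\omega,\qquad \int q(Ay)\,d\mu=2\omega. \tag{3.2}$$

**LEMMA 1.** *Let $\varepsilon:=1/5000$, and suppose $\phi^*(y)\le\varepsilon$. Then*

$$|Y(y')-Y(y)|\le\tfrac12|y'-y|\quad\text{whenever } |y'-y|\le\tfrac12. \tag{3.3}$$

*If $Y$ is differentiable at $y$, then also $\tau(y)\le\frac32\varepsilon$.*

*Proof.* Let $0<r\le\frac12$. The mean of $P_s\phi(y)$ over $s\in[r^2,2r^2]$ is at most $2\varepsilon$. Choose $t$ in that interval with $P_t\phi(y)\le2\varepsilon$. Since $t\le\frac12$ and $A\preceq I$,

$$tI\preceq\Sigma_t\preceq2tI .$$

Introduce

$$d:=(e^{-tA}-I)y,\qquad \xi:=\Sigma_t^{1/2}g,\qquad \zeta:=y+d+\xi .$$

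Jensen's inequality gives $q(Ae^{-sA}y)\le P_s\phi(y)$. Since $d=-\int_0^tAe^{-sA}y\,ds$, it follows that

$$q(d)\le t\varepsilon. \tag{3.4}$$

Consider the random variable

$$f:=\langle Y(\zeta)-Y(y),\,\zeta-y\rangle .$$

By (2.1), $f\ge|Y(\zeta)-Y(y)|^2$. Integrate by parts in $\xi$. Since $\nabla Y$ has positive semidefinite symmetric part, and $Y$ takes values in $S$,

$$\begin{aligned}\mathbb Ef&=\mathbb E\operatorname{tr}\big(\nabla Y(\zeta)\Sigma_t\big)+\mathbb E\langle Y(\zeta)-Y(y),d\rangle\\ &\le2t\,P_t\tau(y)+q(d)\ \le\ 3t\varepsilon .\end{aligned} \tag{3.5}$$

Now let $y'=y+h$ be any point with $|h|=r$, and put $\Delta:=Y(y')-Y(y)$. Monotonicity between $\zeta$ and $y'$ gives

$$0\le\langle Y(\zeta)-Y(y'),\zeta-y'\rangle=f-\langle Y(\zeta)-Y(y),h\rangle-\langle\Delta,\xi+d-h\rangle .$$

Hence

$$\langle\Delta,\xi\rangle-r|\Delta|\le f+r\sqrt f+q(d). \tag{3.6}$$

The right side is nonnegative, so it also bounds the positive part of the left side. The variable $\langle\Delta,\xi\rangle$ is centered Gaussian with standard deviation at least $r|\Delta|$. For a standard normal variable $g_1$ one has $\mathbb E(g_1-1)_+>1/13$. Taking expectations, and using (3.4), (3.5) and $t\le2r^2$, we obtain

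$$\frac{r|\Delta|}{13}\le\big(8\varepsilon+\sqrt{6\varepsilon}\,\big)r^2\le\frac{r^2}{26}.$$

This proves (3.3).

Finally, suppose $Y$ is differentiable at $y$, and let $r\to0$. Then $(\zeta-y)/\sqrt t\to\sqrt2\,g$, so $f/t\to2\langle\nabla Y(y)g,g\rangle$. Fatou's lemma and (3.5) give $2\tau(y)\le3\varepsilon$. ∎

*Proof of Theorem 1.* Let $G$ be the set of points $y$ at which $Y$ is differentiable and $\phi^*(y)\le\varepsilon$. Put $E:=J(G)$. By (3.2) and Proposition 2,

$$\mu(G)\ge1-8\omega/\varepsilon=1-40000\,\omega. \tag{3.7}$$

Fix $y\in G$, and put $a:=Jy$ and $z:=Y(y)$. Let $z'\in\Omega(a')$ with $|a'-a|<\frac14$, and put $y':=a'+z'$. Then $Jy'=a'$ and $Y(y')=z'$.

We claim that $|y'-y|\le\frac12$. Otherwise, let $u$ be the unit vector along $y'-y$. Monotonicity of $J$ and (3.3) give the contradiction

$$\langle a'-a,u\rangle\ge\langle J(y+\tfrac12u)-Jy,\,u\rangle\ge\tfrac12-\tfrac14 .$$

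So (3.3) applies, and

$$|z'-z|\le\tfrac12\big(|a'-a|+|z'-z|\big).$$

This gives the inequality in (a). Taking $a'=a$ shows that $\Omega(a)=\{z\}$, and hence that $J$ is injective on $G$.

For (b), put $V:=\nabla Y(y)$. By (3.1) and Lemma 1, $\|V\|_{HS}^2\le\operatorname{tr}V\le\frac32\varepsilon$. Since $|y'-y|\le2|a'-a|$,

$$z'-z=V\big((a'-a)+(z'-z)\big)+o(|a'-a|).$$

Thus $\Omega$ is differentiable at $a$, with derivative

$$L=(I-V)^{-1}V=V+(I-V)^{-1}V^2 .$$

As $\|(I-V)^{-1}\|\le2$, we get $\|L\|_{HS}\le2\|V\|_{HS}\le1$ and $\operatorname{tr}L\le\operatorname{tr}V+2\|V\|_{HS}^2\le1$.

For any $v,v'\in S$,

$$\omega\ge\int\max\{\langle v,Ay\rangle,\langle v',Ay\rangle\}\,d\mu=\Big(\frac{\langle A(v-v'),v-v'\rangle}{2\pi}\Big)^{1/2}. \tag{3.8}$$

If $A=I$, this gives $\operatorname{diam}S\le\sqrt{2\pi}\,\omega<\frac14$. The inequality in (a) is then automatic for $|a'-a|\ge\frac14$, which proves (c).

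It remains to estimate $\mu(E)$. Let $\varphi$ be the density of $\mu$. Using $0\in S$ and (3.8) with $v'=0$,

$$\frac{\varphi(Jy)}{\varphi(y)}=\exp\Big(\langle Ay,Y(y)\rangle-\tfrac12\langle AY(y),Y(y)\rangle\Big)\ge\exp\big(-q(Ay)-\pi\omega^2\big).$$

By (3.1), the eigenvalues $\lambda_i$ of $\nabla Y(y)$ have real parts in $[0,1]$. Therefore

$$|\det\nabla J(y)|=\prod_i|1-\lambda_i|\ge\prod_i(1-\operatorname{Re}\lambda_i)\ge\max\{0,1-\tau(y)\}.$$

The map $J$ is Lipschitz and injective on $G$, so $E$ is measurable and the area formula applies. Together with (3.2) and (3.7), it yields

$$\begin{aligned}\mu(E)&=\int_G\varphi(Jy)\,|\det\nabla J(y)|\,dy\\ &\ge\int_G\big(1-q(Ay)-\pi\omega^2-\tau(y)\big)\,d\mu\\ &\ge1-40003\,\omega-\pi\omega^2\ \ge\ 1-c_0\omega .\qquad∎\end{aligned}$$

Several ingredients of this proof have antecedents.

- Passing to the resolvent is the device used by Mignot [18] and Alberti–Ambrosio [2].
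- Bounding a mean trace by a Gaussian width, as in (3.2), is familiar from Gaussian smoothing of support functions [1].
- Changes of variables by monotone shifts were studied by Üstünel–Zakai [25].
- The use of semigroup maximal functions for dimension-free Lipschitz estimates comes from work on Sobolev functions by Ambrosio–Brué–Trevisan [3]; see also [22].

The estimates in [3] compare two points that are both outside an exceptional set. Here (2.1) controls the skew part of the Jacobian by its trace, and (3.6) removes every condition on the second point.

In the corollaries, $\rho>0$ and $0<\delta<1$.

**COROLLARY 1A.** *Let $C$ be compact, and let $T$ be singlevalued, continuous and monotone on $C$. Put $a:=\bar a+\rho g$ and $K:=c_0\ell(C)/(\rho\delta)$. With probability at least $1-\delta$, problem $\mathcal V(a)$ has a unique solution $z^*$, and*

$$|z-z^*|\le K\operatorname{dist}\big(a,\,T(z)+N_C(z)\big)\quad\text{for all } z\in C. \tag{3.9}$$

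*Proof.* Solutions exist by the Hartman–Stampacchia theorem [14]. Apply Theorem 1(c) with $S=C$. ∎

In particular, suppose $T$ is replaced by any map $T'$ on $C$, monotone or not. On the same event, every solution of the new problem lies within $K\sup_C|T'-T|$ of $z^*$.

For unbounded $C$ we use stability. When $T+N_C$ is maximal monotone, the hypothesis of the next corollary holds for some $r$ and $R$ exactly when $\mathcal V(0)$ is stable [17, Theorem 4].

**COROLLARY 1B.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. Suppose that $\Omega(a')$ is nonempty and contained in $\{\|z\|_*\le R\}$ whenever $\|a'\|\le2r$. Put*

$$a:=\rho g,\qquad K:=\frac{c_0R\,\mathbb E\|g\|}{\rho\delta}.$$

*With probability at least $1-\delta-\mathbb P\{\|a\|>r\}$, the set $\Omega(a)$ is a single point $z^*$, and*

$$|z'-z^*|\le K|a'-a|\quad\text{whenever } z'\in\Omega(a'),\ \|a'-a\|\le r. \tag{3.10}$$

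*Proof.* Apply Theorem 1(c) to the restriction of $\Omega$ to $\{\|a'\|\le2r\}$. The ball $\{\|z\|_*\le R\}$ has Gaussian width $R\,\mathbb E\|g\|$. ∎

**COROLLARY 1C.** *Let $C=\mathbb R^n_+$, and let $T+N_C$ be maximal monotone. Suppose that $\tilde z\ge0$, that $\tilde w\in T(\tilde z)$, and that every coordinate of $\tilde w$ is at least $\beta>0$. If $\rho\le\beta/\big(4\sqrt{2\log(2n/\delta)}\big)$, then, with probability at least $1-2\delta$, the conclusion of Corollary 1B holds for the norm $\|\cdot\|_\infty$, with $r=\beta/4$ and*

$$K=\frac{3c_0\langle\tilde z,\tilde w\rangle\sqrt{2\log2n}}{\beta\rho\delta}.$$

*Proof.* Let $\|a'\|_\infty\le\beta/2$. Then $\mathcal V(a')$ is strictly feasible, hence solvable [17, Theorem 4]. For any solution $z$, monotonicity and complementarity give, as in [17, (4.18)],

$$\tfrac12\beta\|z\|_1\le\langle z,\tilde w-a'\rangle\le\langle\tilde z,\tilde w-a'\rangle\le\tfrac32\langle\tilde z,\tilde w\rangle .$$

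So $R=3\langle\tilde z,\tilde w\rangle/\beta$ is admissible. Finally, $\mathbb E\|g\|_\infty\le\sqrt{2\log2n}$ and $\mathbb P\{\|\rho g\|_\infty>\beta/4\}\le\delta$. ∎

Thus a single strictly feasible point bounds the typical sensitivity of a monotone complementarity problem, whatever the operator does elsewhere.

## 4. Sharpness of the estimate.

**THEOREM 2.** (a) *Let $T=0$ and let $C$ be any polytope. Then*

$$\liminf_{K\to\infty}K\,\mathbb P\{\kappa(\rho g)>K\}\ge2\ell(C)/\rho .$$

(b) *For every $n$ there is a smooth monotone $T$ on $C=\mathbb R^n$ whose solution map $\Omega$ is singlevalued and smooth, with $|\Omega(a)|\le5$ for $|a|\le2$, and with $\|\nabla\Omega(a)\|\ge n/2$ at every $a$.*

*Proof.* (a) By homogeneity we may take $\rho=1$. Let $\varphi$ be the standard Gaussian density. Here $\Omega(a)$ is the set of maximizers of $\langle\cdot,a\rangle$ on $C$.

For an edge $[v,v']$ of $C$, let $F$ be the common facet of the normal cones at $v$ and $v'$. The divergence theorem on the normal cones gives

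$$\ell(C)=\sum_v\int_{N_C(v)}\langle v,a\rangle\varphi(a)\,da=\sum_F|v-v'|\int_F\varphi, \tag{4.1}$$

where the integrals over $F$ use surface measure.

Choose a compact subset $F'$ of the relative interior of each $F$. Consider the two-sided slab with base $F'$ and half-width $|v-v'|/K$. For large $K$ these slabs are disjoint, and each lies in $N_C(v)\cup N_C(v')$. Both $v$ and $v'$ are solutions at points of $F'$, so $\kappa>K$ throughout the slab. Its probability is

$$\frac{2|v-v'|}{K}\Big(\int_{F'}\varphi+o(1)\Big).$$

Sum over the edges, let the sets $F'$ exhaust the facets, and use (4.1).

(b) Put $\lambda_j:=(4n)^j$ and $\theta_j:=\lambda_ja_j$, and define

$$\Omega_i(a):=2a_i+2\sum_{j>i}\lambda_j^{-1}\sin(\theta_j-\theta_i).$$

Then $|\Omega(a)-2a|\le1$. The entry $(i,j)$ of the Jacobian is $2\cos(\theta_j-\theta_i)$ for $j>i$ and is zero for $j<i$. Each diagonal entry is at least $2-2/(4n-1)\ge\frac43$.

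So the symmetric part of the Jacobian dominates $\Gamma+\frac13I$, where $\Gamma_{ij}:=\cos(\theta_i-\theta_j)$. The matrix $\Gamma$ is positive semidefinite, has rank at most two, and has trace $n$. Hence $\|\nabla\Omega(a)\|\ge n/2$. Also $\Omega$ is strongly monotone, so $T:=\Omega^{-1}$ is everywhere defined, smooth and monotone. ∎

Part (a) shows that (1.1) is optimal up to the value of $c_0$.

Part (b) shows that even a deliberate choice of parameter need not improve on a random one. Consider any monotone problem whose solutions exist and have norm at most $5$ for $|a|\le2$. Corollary 1B, with $r=1$, $\rho=1/(2\sqrt n)$ and $\delta=\frac12$, supplies a parameter in the unit ball at which (3.10) holds with $K=20c_0n$. By (b), the order $n$ cannot be lowered.

Convex minimization behaves differently. There one can touch the potential from above by a paraboloid and find a parameter whose modulus is independent of $n$; compare Fabian [12].

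## 5. Extension: Mignot's theorem in Banach spaces.

Let $W$ be an infinite-dimensional separable Banach space, and let $\gamma$ be a Gaussian measure on $W$ with full support. We recall some standard facts [6, Chapter 3]. The Cameron–Martin space $H$ is a Hilbert space, continuously and densely embedded in $W$. If $(e_i)$ is an orthonormal basis of $H$, then $\gamma$ is the law of $\bar a+X$, where

$$X_m:=\sum_{i\le m}g_ie_i\ \to\ X\quad\text{almost surely and in } L^1,$$

with independent standard normal variables $g_i$.

Let $j:W^*\to H$ be the adjoint of the embedding. It is injective, and we use $|jz|$ to measure $z\in W^*$.

**THEOREM 3.** *Let $\Omega$ be a monotone multifunction from $W$ into $W^*$. For $\gamma$-almost every $a\in\operatorname{int}\mathcal D(\Omega)$, the set $\Omega(a)$ is a single point $z$, and there is a Hilbert–Schmidt operator $L$ on $H$ such that*

$$\sup_{z'\in\Omega(a+h)}|j(z'-z)-Lh|=o(|h|)\quad\text{as } h\to0 \text{ in } H. \tag{5.1}$$

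*The symmetric part of $L$ is positive semidefinite and of trace class.*

*Proof.* We may replace $\Omega$ by a maximal monotone extension. It is locally bounded on the interior of its domain (Rockafellar's theorem; see [17, Proposition 2]). By separability, it suffices to work in an open set $O\subset\mathcal D(\Omega)$ on which its values have norm at most $R$.

The graph over $O$ is closed in the product of $O$ with a weak* compact metrizable ball. Hence all events used below arise by countable operations from analytic sets, and so are $\gamma$-measurable.

Let $H_m$ be the span of $e_1,\dots,e_m$. Let $\Pi_m$ be the orthogonal projection of $H$ onto $H_m$, and put $Q_m:=I-\Pi_m$. Put $\omega_0:=R(1+\mathbb E\|X\|)$.

*Finite-dimensional slices.* Given an integer $k\ge1$, choose $m=m(k)$ with $k^2\,\mathbb E\|X-X_m\|\le1$, and put $B:=\Pi_m+kQ_m$. For $n\ge m$, write

$$\bar a+X=b+Bu,\qquad u:=B^{-1}X_n,\qquad b:=\bar a+X-X_n .$$

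The variables $u$ and $b$ are independent. For fixed $b$, the multifunction

$$u\mapsto\Pi_nBj\,\Omega(b+Bu),\qquad u\in H_n,\ \ b+Bu\in O,$$

is monotone. Its range lies in a compact convex set with support function $u\mapsto R\|Bu\|$. The covariance of $u$ is $B^{-2}\succeq k^{-2}I$. By Jensen's inequality, the quantity $\omega$ of Theorem 1 satisfies

$$\omega=R\,\mathbb E\|B^2X_n\|\le R\big(\mathbb E\|X_m\|+k^2\,\mathbb E\|X_n-X_m\|\big)\le\omega_0 .$$

The same bound holds with $B=I$, for every $n$.

First take $B=I$ and apply Theorem 1(b) and Fubini's theorem. Outside a subset of $O$ of measure at most $c_0\omega_0/K$, the multifunction $h\mapsto\Pi_nj\Omega(a+h)$ on $H_n$ has a derivative $L_n$ at $0$, with

$$\|L_n\|_{HS}\le K,\qquad\operatorname{tr}L_n\le K. \tag{5.2}$$

Letting $K\to\infty$ shows that all the $L_n$ exist at almost every $a\in O$.

Next take general $k$ and apply Theorem 1(a). Outside a subset of $O$ of measure at most $c_0\omega_0/K$, we have

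$$|\Pi_nBj(z'-z)|\le K|B^{-1}h|$$

whenever $z\in\Omega(a)$, $z'\in\Omega(a+h)$, $h\in H_n$, $a+h\in O$ and $|B^{-1}h|<1/(4k)$. The sets where this statement fails increase with $n$, so their union obeys the same measure bound. Off that union,

$$|Bj(z'-z)|\le K|B^{-1}h| \tag{5.3}$$

for all small $h\in\bigcup_nH_n$. Taking $h=0$ shows that $\Omega(a)=\{z\}$.

Inequality (5.3) extends to all small $h\in H$. Indeed, $\Phi(u):=Bj(\Omega(a+Bu)-z)$ is monotone and nonempty-valued near $0$, and its values have norm at most $K|u|$ on a dense set. Let $v\in\Phi(u)$, let $e$ be a unit vector, and let $s>0$ be small. Monotonicity against points of the dense set tending to $u+se$ gives $\langle v,e\rangle\le K|u+se|$. Now let $s\to0$.

*Passage to the limit.* By Fatou's lemma, the set where (5.2) fails for all large $n$ has measure at most $c_0\omega_0/K$. The same is true of the set where (5.3) fails for all large $k$. Hence almost every $a\in O$ admits a finite $K$ such that (5.2) holds for infinitely many $n$ and (5.3) holds for infinitely many $k$.

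Fix such an $a$ and such a $k$, and let $m=m(k)$. Put $\Psi(h):=j(\Omega(a+h)-z)$. For small $h$ and $v\in\Psi(h)$, (5.3) gives

$$|v|\le K|h|,\qquad |Q_mv|\le K|h|/k. \tag{5.4}$$

In particular, $\|L_m\|\le K$.

Let $u\in H_m$ with $|u|=|h|/\sqrt k$, and let $v'\in\Psi(\Pi_mh+u)$. Monotonicity gives $\langle v'-v,\,u-Q_mh\rangle\ge0$. By (5.4) and the definition of $L_m$,

$$\langle v,u\rangle\le\langle L_m(\Pi_mh+u),u\rangle+\frac{3K|h|^2}{k}+o(|h|^2),$$

uniformly in $u$ and $v$. Maximizing over $u$ yields

$$|\Pi_mv-L_m\Pi_mh|\le\frac{4K|h|}{\sqrt k}+o(|h|).$$

Combining this with (5.4),

$$\limsup_{h\to0}\ \sup_{v\in\Psi(h)}\frac{|v-L_m\Pi_mh|}{|h|}\le\frac{5K}{\sqrt k}. \tag{5.5}$$

Applying (5.5) to two admissible values of $k$ shows that the operators $L_{m(k)}\Pi_{m(k)}$ form a Cauchy sequence in norm. Their limit $L$ satisfies (5.1), and it is positive semidefinite by monotonicity. Finally, $L_n$ is the compression of $L$ to $H_n$. So (5.2) gives $\|L\|_{HS}\le K$ and $\sum_i\langle Le_i,e_i\rangle\le K$. ∎

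**COROLLARY 3A.** *Let $Z$ be an infinite-dimensional separable reflexive Banach space with dual $W$, and let $\gamma$ be a Gaussian measure on $W$ with full support. Let $C\subset Z$ be nonempty, closed and convex, with barrier cone $D$. Let $T$ be monotone, with $T+N_C$ maximal monotone. For $\gamma$-almost every*

$$a\in\operatorname{int}\big(\operatorname{conv}T(C)+D\big),$$

*problem $\mathcal V(a)$ has a unique solution, and the solution multifunction is differentiable at $a$ in the sense of* (5.1).

*Proof.* The displayed set equals $\operatorname{int}\mathcal D(\Omega)$, by [17, Theorem 3]. ∎

The original norms of $W$ and $W^*$ cannot replace the Cameron–Martin norms in Theorem 3. Matoušek–Matoušková [16] construct a norm on Hilbert space whose subdifferential is norm-discontinuous outside a Gaussian null set. In the original norms, the classical conclusion is continuity on a dense $G_\delta$ set; see Fitzpatrick [13] and [17, Proposition 2(c)]. For second derivatives of convex functions in infinite dimensions, see Borwein–Noll [8], Bogachev–Goldys [7] and, recently, Wang [26]. Theorem 3 requires no potential.

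## 6. Application to the extragradient method and matrix games.

Let $\Pi_C$ denote projection onto $C$. For a map $F$ with Lipschitz constant $\Lambda$, an *extragradient step* [15] is

$$\bar z:=\Pi_C\big(z-\eta F(z)\big),\qquad z^+:=\Pi_C\big(z-\eta F(\bar z)\big),\qquad\eta:=\frac1{2\Lambda}.$$

We use the standard inequality, valid for all $u\in C$ (see [15], [24]):

$$|z^+-u|^2\le|z-u|^2-\tfrac34|z-\bar z|^2-2\eta\langle F(\bar z),\bar z-u\rangle. \tag{6.1}$$

**THEOREM 4.** *In the setting of Corollary 1A, suppose that $C$ has more than one point and that $T$ is $\Lambda$-Lipschitz, with $\Lambda>0$. With probability at least $1-\delta$, the following hold for all $z\in C$.*

(a) *An extragradient step for $F:=T-a$ satisfies*

$$|z^+-z^*|^2\le\Big(1-\frac{3}{4(1+3\Lambda K)^2}\Big)|z-z^*|^2 .$$

(b) *Starting from $z$, take $\lceil10(1+\Lambda K)\rceil$ extragradient steps for*

$$F_z(u):=T(u)-a+(u-z)/K,$$

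*using the Lipschitz constant $\Lambda+1/K$. The resulting point is within $0.9\,|z-z^*|$ of $z^*$.*

*Consequently, for $0<\epsilon\le\frac12\operatorname{diam}C$, repetition of* (b) *finds a point within $\epsilon$ of $z^*$ using*

$$O\Big(\Big(1+\frac{\Lambda\,\ell(C)}{\rho\delta}\Big)\log\frac{\operatorname{diam}C}{\epsilon}\Big)$$

*projections and evaluations of $T$.*

*Proof.* We use only (3.9).

(a) The vector $a+(z-\bar z)/\eta+F(\bar z)-F(z)$ belongs to $T(\bar z)+N_C(\bar z)$. Hence $|\bar z-z^*|\le3\Lambda K|z-\bar z|$, and so

$$|z-z^*|\le(1+3\Lambda K)|z-\bar z| .$$

Insert this in (6.1) with $u=z^*$. The inner product there is nonnegative, by monotonicity.

(b) Let $p$ solve the variational inequality for $F_z$ on $C$. Then $p\in\Omega(a+(z-p)/K)$, so (3.9) gives $|p-z^*|\le|z-p|$. Monotonicity gives

$$|p-z^*|^2+|z-p|^2\le|z-z^*|^2 .$$

Thus $|p-z^*|\le|z-z^*|/\sqrt2$ and $|z-p|\le|z-z^*|$.

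The map $F_z$ is strongly monotone with modulus $1/K$. Put $\theta:=1/(1+\Lambda K)$. By (6.1), a step from $u$ satisfies

$$|u^+-p|^2\le|u-p|^2-\tfrac34|u-\bar u|^2-\theta|\bar u-p|^2\le\big(1-\tfrac38\theta\big)|u-p|^2 .$$

After $\lceil10/\theta\rceil$ steps, the distance to $p$ is at most $0.16\,|z-p|$. Since $0.16+1/\sqrt2<0.9$, the assertion follows. ∎

The passage from an error bound to a linear rate is classical [21], [24]. What Theorem 4 adds is a bound on the constant for every Lipschitz monotone operator. It concerns the solution of the perturbed problem, as is usual in the smoothed analysis of Spielman–Teng [23]. The method in (a) needs no knowledge of $\rho$ or $\delta$, while the method in (b) uses $K$.

**COROLLARY 4A.** *Let $\bar A$ be an $m\times n$ payoff matrix, let $N:=\max\{m,n\}\ge2$, and let $0<\epsilon\le1$. In each model below, with probability at least $1-\delta$, the perturbed zero-sum game $A$ has a unique equilibrium. It can be found to distance $\epsilon$ with the stated number of matrix–vector products and simplex projections. All the variables $g$ are independent and standard normal.*

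(a) *If $A_{ij}=\bar A_{ij}+\rho(g_i+g'_j)$, the number is*

$$O\Big(\Big(1+\frac{\|\bar A\|\sqrt{\log N}}{\rho\delta}\Big)\log\frac2\epsilon\Big).$$

(b) *If $A_{ij}=\bar A_{ij}+\rho g_{ij}$, the number is*

$$O\Big(\Big(1+\frac{\|A\|\sqrt{N\log N}}{\rho\delta}\Big)\log\frac2\epsilon\Big).$$

*Proof.* Let $C$ be the product of the two simplices, so that $\ell(C)\le2\sqrt{2\log N}$. A payoff matrix $A$ defines the monotone operator $(x,y)\mapsto(Ay,-A^{\mathsf T}x)$. In each block, multiples of the all-ones vector are absorbed by $N_C$. Hence adding row and column effects to the matrix amounts to changing the parameter $a$. This gives (a).

For (b), split the noise into its doubly centered part, its centered row and column means, and its overall mean. These parts are independent. Condition on the first. Modulo all-ones vectors, the row and column means are isotropic Gaussian vectors, with variances $\rho^2/n$ and $\rho^2/m$. Conditioning on any variance in excess of $\rho^2/N$, we obtain (3.9) for the operator of $A$, with noise level $\rho/\sqrt N$. The proof of Theorem 4 now applies. ∎

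Anagnostides–Sandholm [4] proved smoothed bounds for gradient methods in model (b) that are polynomial in $m$, $n$ and $1/\rho$. Corollary 4A uses only the row and column effects, and Theorem 4 covers nonlinear operators on arbitrary compact convex sets. Cortild–Cartis [9] study smoothed rates for minimization under Wishart perturbations. Mean width also appears in the analysis of the simplex method with perturbed right-hand sides by Bach–Black–Huiberts–Kafer [5].
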